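# An $R^{-3}$ Rate for High Dimensional Federated Optimization with a Sparse Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider decentralized stochastic optimization of convex, $\ell_1$-smooth objectives whose average has an $s$-sparse minimizer. The DFedDA-GT algorithm of Liang, Peng and Zhang reaches accuracy $\varepsilon$ in $\tilde O(1/\varepsilon)$ communication rounds, and accelerated mirror descent needs $\tilde O(\varepsilon^{-1/2})$. We show that sparsity allows a better exponent, without strong convexity. On a graph of diameter $\delta$, our algorithm needs $\tilde O(\delta(sLD^2/\varepsilon)^{1/3}+\delta s^2)$ rounds, where $L$ is the smoothness constant and $D$ bounds the $\ell_1$ norm of the minimizer. Each message is one vector, heterogeneity is arbitrary, and the sample complexity is optimal up to logarithms. We prove that the term $\delta(LD^2/\varepsilon)^{1/3}$ is necessary in high dimension, even for $s=1$ and messages of unlimited length. We also prove that the factor $s^{1/3}$ is necessary for deterministic algorithms on one machine. The gain is in communication and oracle calls; the local computation is exponential in $s$.

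## 1 Introduction

In federated optimization, clients with different data minimize the average of their losses while communicating as rarely as possible. When the number of parameters $d$ is very large, a useful guarantee may depend on $d$ only through its logarithm. The usual way to obtain one is to assume a sparse minimizer and to work in the $\ell_1$ geometry [2, 3, 4].

Liang, Peng and Zhang [1] brought gradient tracking to this setting. For $R$ rounds with $K$ stochastic gradients per client and round, their main theorem bounds the error by
$$
\tilde O\Big(\frac{\tau^2LD^2}{R}+\frac{\tau\sigma D}{\sqrt{KR}}\Big),\tag{1}
$$
where $\tau$ is the mixing time of the network and $\sigma$ is the noise level. Known tools already improve on this. Accelerated stochastic mirror descent [5, 6], run on gradients averaged over $M$ clients in a graph of diameter $\delta$, gives
$$
\tilde O\Big(\frac{\delta^2LD^2}{R^2}+\frac{\sigma D}{\sqrt{MKR}}\Big).\tag{2}
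$$
This is the best dimension-free guarantee we know of. Its exponent is optimal for Euclidean decentralized problems [7, 13] and for first-order methods on the $\ell_1$ ball [9].

Both bounds use only the $\ell_1$ norm of the minimizer. Sparsity itself enters these analyses only when a growth condition such as strong convexity is added [1, 8]. We therefore ask:

***Under convexity alone, does a sparse minimizer reduce the number of rounds, and what is the optimal rate?***

### 1.1 Contribution

1. Under the assumptions of [1], we obtain the error
$$
\tilde O\Big(\frac{s\delta^3LD^2}{R^3}+\frac{\sigma D}{\sqrt{MKR}}\Big)
$$
for every $K\ge1$, once $R$ exceeds $s^2\delta$ by a logarithmic factor (Theorem 4.1). Without noise the threshold is $s\delta$. The main tool is a new mirror map on distributions over sparse vectors.

2. We prove two lower bounds. In high dimension, no algorithm on a chain beats $\delta^3LD^2/R^3$ by more than a logarithm, even if $s=1$ (Theorem 4.2). On one machine, the deterministic minimax error after $Q$ exact gradients is $\tilde\Theta(LD^2\min\{Q^{-2},sQ^{-3}\})$ (Theorem 4.3).

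3. Under local strong convexity with condition number $\kappa$, restarts give $\tilde O(\delta(s^{2/3}\kappa^{1/3}+s^2)\log(1/\varepsilon))$ rounds (Theorem 6.1).

| Method | Rounds | Samples per client due to noise | Local time |
|---|---|---|---|
| DFedDA-GT [1] | $\tau^2LD^2/\varepsilon$ | $\tau^2\sigma^2D^2/\varepsilon^2$ | polynomial |
| Accelerated mirror descent [5] | $\delta(LD^2/\varepsilon)^{1/2}$ | $\sigma^2D^2/(M\varepsilon^2)$ | polynomial |
| Level methods [10, 11] | $\delta(dLD^2/\varepsilon)^{1/3}$ | exact oracle only | polynomial |
| **Theorem 4.1** | $\delta(sLD^2/\varepsilon)^{1/3}+\delta s^2$ | $\sigma^2D^2/(M\varepsilon^2)$ | $(dR)^{O(s)}$ |
| Lower bound (**Theorem 4.2**, [23]) | $\delta(LD^2/\varepsilon)^{1/3}$ | $\sigma^2D^2/(M\varepsilon^2)$ | any |

*Table 1. Complexities under convexity, with logarithms omitted. The methods of [5, 10, 11] are run on network-averaged oracle answers.*

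## 2 Problem Formulation

There are $M$ clients on a known connected graph of diameter $\delta$. We set $\delta=1$ if $M=1$. Client $m$ holds $f_m:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1M\sum_mf_m$. An oracle call by client $m$ at $w$ returns $\nabla F(w,\xi)$ for a fresh independent sample $\xi\sim\mathcal D_m$.

In one round, each client makes at most $K$ calls and then sends at most one vector of $\mathbb R^d$ to each neighbor. As in [1], we count rounds and oracle calls.

**Notation.** The $e_j$ are the coordinate vectors, $\mathbf 1$ is the all-ones vector, and $u_+=\max\{u,0\}$. We write $\mathbb E_\nu\phi=\sum_w\nu(w)\phi(w)$ and $\mathcal G(w)=f(w)-\min f$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithms.

### 2.1 Basic Assumptions

**Assumption 1 (Convexity).** Every $f_m$ is convex.

**Assumption 2 (Smoothness).** $\|\nabla f_m(w)-\nabla f_m(v)\|_\infty\le L\|w-v\|_1$ for all $m,w,v$.

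**Assumption 3 (Sub-Gaussian noise).** Every coordinate $\zeta_j$ of $\nabla F(w,\xi)-\nabla f_m(w)$ satisfies $\mathbb Ee^{t\zeta_j}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Assumption 4 (Sparsity).** $f$ has a minimizer $w^*$ with $\|w^*\|_0\le s$ and $\|w^*\|_1\le D$.

These are the conditions of [1]. The parameters $L,\sigma,D$ and $s\le d$ are known. Replacing $f(w)$ by $f(Dw)$ turns $(L,\sigma,D)$ into $(LD^2,\sigma D,1)$, so **we describe and analyze the algorithm with $D=1$**. Given $R$, fix $\Lambda\ge\log(4dR)$ and put
$$
I=\lceil3\log_2R\rceil,\qquad T=\Big\lfloor\frac R{9\delta I}\Big\rfloor,\qquad\varsigma=\sigma\sqrt{\frac{12\Lambda}{MK\delta}}.
$$

### 2.2 A Multiscale Mirror Map

Let $\mathcal W$ be the set of $s$-sparse vectors with $\|w\|_1\le1$ and coordinates in $(sT^2)^{-1}\mathbb Z$. We call them *candidates*. Rounding $w^*$ toward zero gives a candidate $w^\circ$ with $\|w^\circ-w^*\|_1\le T^{-2}$. Since $\nabla f(w^*)=0$,
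$$
\mathcal G(w^\circ)\le L/(2T^4).\tag{3}
$$

Each candidate defines a distribution $q_w$ on $\{\pm2e_j\}_{j\le d}$ with mean $w$:
$$
q_w(\pm2e_j)=\frac{(\pm w_j)_+}2+\frac{1-\|w\|_1/2}{2d}\ \ge\ \frac1{4d}.
$$
For a distribution $\nu$ on $\mathcal W$, let $P^n_\nu=\sum_w\nu(w)q_w^{\otimes n}$. This is the law of $n$ samples from one random candidate. Let $S$ be the least power of two with $S\ge\max\{s,2\}$, and let $\mathcal N=\{2,4,8,\dots,S\}$. Define
$$
B(\nu',\nu)=\frac1S\,\mathrm{KL}(\nu'\|\nu)+\sum_{n\in\mathcal N}\frac1n\,\mathrm{KL}(P^n_{\nu'}\|P^n_\nu).\tag{4}
$$
The maps $\nu\mapsto P_\nu^n$ are linear, so $B$ is the Bregman divergence of a weighted sum of negative entropies.

## 3 Algorithm

### 3.1 Averaged Gradients

All clients keep identical copies of the iterates. To estimate $\nabla f(x)$, each client samples at $x$ for $\delta$ rounds. The sums are passed up a breadth-first spanning tree, and their mean is passed back down. This takes at most $3\delta$ rounds. We call the result an *averaged gradient*. Its noise satisfies Assumption 3 with parameter $\sigma/\sqrt{MK\delta}$, however much the $f_m$ differ.

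### 3.2 Cuts and Descent Steps

The algorithm maintains a point $y_t$ and a distribution $\nu_t$ over candidates. If a gradient rules out enough candidates, they are deleted. Otherwise $y_t$ takes a descent step and $\nu_t$ takes a mirror step.

A stage receives a bound $\Delta$ on the current gap and uses
$$
\theta=\frac{100}T,\qquad\eta=\frac{200\Lambda^2}{T\Delta},\qquad\gamma=\frac{840\Lambda^{5/2}\sqrt S}T,\qquad b=2\Delta+4\varsigma.
$$
Let $\mathrm{cl}(u)$ be the projection of $u$ onto $[-3b,3b]$.

**Algorithm 1: Stage$(y_1,\Delta)$.** Let $\nu_1$ be uniform on $\mathcal W$. For $t=1,\dots,T$:

1. Set $z_t=\mathbb E_{\nu_t}w$ and $x_t=(y_t+\theta z_t)/(1+\theta)$.
2. Obtain three independent averaged gradients $g_0,g_1,g_2$ at $x_t$. Put $a_i(w)=\langle g_i,w-x_t\rangle$.
3. If $\mathbb E_{\nu_t}(a_0-b)_+>\gamma\|g_0\|_\infty$, make a **cut**. Set $y_{t+1}=y_t$. Let $\nu_{t+1}$ minimize $B(\cdot,\nu_t)$ over distributions on $\{w\in\operatorname{supp}\nu_t:a_0(w)\le b\}$.
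4. Otherwise make a **descent step**. Choose $v\in\{\pm e_j\}$ with $\langle g_0,v\rangle=\|g_0\|_\infty$, and set
$$
y_{t+1}=x_t-\theta\gamma v,\qquad\phi=\mathrm{cl}(a_1)\Big(1+\frac{\mathrm{cl}(a_2)}{6b}\Big),\qquad\nu_{t+1}=\arg\min_\nu\{\eta\,\mathbb E_\nu\phi+B(\nu,\nu_t)\}.
$$

Return the average of $y_{t+1}$ over the descent steps. If there is no descent step, or if a cut would leave no candidate, return $y_1$.

For a large universal constant $C$, put
$$
\Delta_*=C\Big(\frac{s\Lambda^5L}{T^3}+\frac{\Lambda\varsigma}{\sqrt T}+\frac{s\Lambda^{5/2}\varsigma}T\Big).\tag{5}
$$

**Algorithm 2.** Start from $\hat w=0$. For $i=0,\dots,I-1$, replace $\hat w$ by Stage$(\hat w,\max\{2^{-i}L,\Delta_*\})$. Return $\hat w$.

The updates of $\nu_t$ are convex programs of size $(dR)^{O(s)}$. We assume that they are solved exactly. They need no oracle calls and no communication.

## 4 Rate of Convergence under Convexity

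### 4.1 Upper Bound

**Theorem 4.1.** *Let Assumptions 1–4 hold, let $\Lambda\ge\log(4dR)$, and let $R\ge C_1s\delta\Lambda^4$ for a sufficiently large universal constant $C_1$. For every $K\ge1$, Algorithm 2 ends within $R$ rounds, and all clients hold a point $\hat w$ with*
$$
f(\hat w)-f(w^*)\lesssim\frac{s\delta^3\Lambda^8LD^2}{R^3}+\frac{\Lambda^2\sigma D}{\sqrt{MKR}}\Big(1+s\Lambda^2\sqrt{\frac\delta R}\Big).
$$
*The bound holds with probability at least $1-e^{-3\Lambda}$, and also in expectation.*

Thus accuracy $\varepsilon$ costs $R=\tilde O(\delta(sLD^2/\varepsilon)^{1/3}+\delta s^2)$ rounds and $\tilde O(R+\sigma^2D^2/(M\varepsilon^2))$ samples per client.

**Remark 1.** In [1], $\tau=\max\{1,\log(4M)/(2\log(1/\sigma_2))\}$, where $\sigma_2$ is the second largest absolute eigenvalue of a gossip matrix on the graph. The Chebyshev bound on the diameter [25] gives $\delta\le\lceil\log(2M)/\operatorname{arccosh}(1/\sigma_2)\rceil$. Since $\cosh u\le e^{u^2/2}$, it follows that $\delta\le\lceil\sqrt{\tau\log(4M)}\rceil$.

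**Remark 2.** The spanning tree can be replaced by gossip. Each client rounds its batch mean without bias to a fine lattice $h\mathbb Z^d$, which adds $h$-sub-Gaussian noise. The average then lies in $(h/M)\mathbb Z^d$. If all entries are at most $G$ in magnitude, Chebyshev gossip [14] followed by rounding recovers the average exactly in $O(\sqrt\tau\log(2+MG/h))$ rounds.

### 4.2 Lower Bounds

The first lower bound covers a larger class of algorithms than Section 2. Clients may share randomness, send messages of any length, and query exact values and gradients of their own functions at arbitrary adaptive points. One fixed client produces the output.

**Theorem 4.2.** *Let $M\ge2$ clients form a chain, so that $\delta=M-1$. Let $R\ge\delta$, $Q=MKR$, and $d\ge C_2QR^3\log(2Q)$ for a sufficiently large universal constant $C_2$. For every such algorithm there is an instance of Assumptions 1–4, with $\sigma=0$ and $s=1$, on which*
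$$
\mathbb E f(\hat w)-f(w^*)\gtrsim\frac{\delta^3LD^2}{R^3\log(2Q)}.
$$

The classical statistical lower bound $\min\{LD^2,\sigma D/\sqrt{MKR}\}$ holds already in one dimension [23]. Hence, for polylogarithmic $s$, Theorem 4.1 gives the minimax rate on chains in high dimension, up to logarithms. The second lower bound concerns the factor $s$.

**Theorem 4.3.** *Let $1\le s\le Q$ and $d\ge4Q$. For every deterministic algorithm that makes $Q$ exact value and gradient queries to $f$, there is an instance of Assumptions 1–4 with $M=1$ and $\sigma=0$ on which*
$$
f(\hat w)-f(w^*)\gtrsim\frac{sLD^2}{Q^3\log(2Q)}.
$$

Algorithm 2 is deterministic when $\sigma=0$. Together with (2), the theorems show that the deterministic minimax error on one machine is $\tilde\Theta(LD^2\min\{Q^{-2},sQ^{-3}\})$ for all $s$, whenever $d\ge4Q$.

### 4.3 Comparison with Related Convergence Results

We ignore logarithms and take $R\ge s^2\delta$. Relative to (1), the first term falls from $\tau^2/R$ to at most $s\tau^{3/2}/R^3$, and the noise term is divided by $\tau\sqrt M$. Relative to (2), the first term is multiplied by $s\delta/R$, and the noise term is unchanged.

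For $s\delta\le R\le s^2\delta$, our first term is still smaller than that of (2), but our noise term is larger by $s\sqrt{\delta/R}\le\sqrt s$. For $R\le s\delta$ we claim no gain over (2). On one machine, Theorem 4.3 excludes a deterministic gain in that range.

## 5 An Overview of the Proof

This section states the intermediate results. They are proved in Appendix B.

### 5.1 What the Mirror Map Gains

With a strongly convex mirror map, a cut of depth $\gamma$ is guaranteed to make progress of order $\gamma^2$. With (4), the progress is of order $\gamma/\sqrt s$.

To see why, suppose candidates of total mass $\alpha$ violate the cut by $r$. If $r\ge s^{-1/2}$, then about $r^{-2}$ samples from $q_w$ reveal the violation, and that scale of (4) contributes $\alpha r^2$. If $r<s^{-1/2}$, the first term of (4) contributes $\alpha/s$. Both quantities are at least $\alpha r/\sqrt s$.

**Lemma 5.1 (Progress of a cut).** *Let $X(w)=\langle v,w\rangle-c$ with $\|v\|_\infty\le1$. If $X\le0$ on the support of $\nu'$, then for every $\nu$,*
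$$
\mathbb E_\nu X_+\le40\sqrt{\Lambda S}\,\big(B(\nu',\nu)+e^{-\Lambda}\big).
$$

The initial divergence is only $O(\Lambda^2)$, so we can take $\gamma\approx\sqrt s/T$. The smoothness error $L\theta\gamma^2$ is then of order $sL/T^3$, up to logarithms.

### 5.2 Bound for the Noise

**Lemma 5.2 (Stability).** *Let $\phi=\phi_1+\phi_2$. Suppose that $\phi_1(w)=\mathbb E_{(V,V')\sim q_w^{\otimes2}}k(V,V')$ with $|k|\le c$, and that $S\eta|\phi_2|\le1$. Then for all $\nu,\nu'$,*
$$
\mathbb E_\nu\phi-\mathbb E_{\nu'}\phi-B(\nu',\nu)/\eta\le\eta c^2+S\eta\,\mathbb E_\nu\phi_2^2.
$$

The pure noise in the loss $\phi$ has the form $\phi_1$, so it costs no factor $s$. The remainder does cost a factor $s$. However, the product of two independent estimates adds a square to the expected loss, and this square pays for the remainder.

### 5.3 One-Step Recursion

By Lemma A.1, we may assume that the noise $\zeta$ of each averaged gradient has mean zero and satisfies $\|\zeta\|_\infty\le\varsigma$. We call this *bounded noise*. Define
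$$
\Phi_t=\frac{\mathcal G(y_t)}\theta+\frac{B(\nu^\circ,\nu_t)}\eta,
$$
where $\nu^\circ$ is the point mass at $w^\circ$.

**Lemma 5.3.** *Assume bounded noise, $\|y_1\|_1\le2$, and*
$$
\theta\le1,\quad\gamma\le\tfrac12,\quad S\eta b\le\tfrac1{70},\quad2\mathcal G(w^\circ)+2\eta b^2+2\gamma\varsigma+L\theta\gamma^2\le\tfrac\Delta{100}.\tag{6}
$$
*Then $\|y_t\|_1\le2$ for all $t$, and $w^\circ$ is never deleted. A cut gives $\Phi_{t+1}\le\Phi_t-\Delta/10$. A descent step gives*
$$
\Phi_{t+1}\le\Phi_t-\tfrac23\min\{\mathcal G(y_{t+1}),2b\}+\tfrac\Delta{100}+Z_t.
$$
*Here the $Z_t$, set to zero at cuts, are martingale differences with $|Z_t|\le18b$.*

**Lemma 5.4 (One stage).** *Assume bounded noise, $T\ge Cs\Lambda^3$ and $\Delta\ge\Delta_*$. If $\|y_1\|_1\le2$ and $\mathcal G(y_1)\le\Delta$, then the output of the stage has gap at most $\Delta/10$ with probability at least $1-e^{-5\Lambda}$.*

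## 6 Faster Rates under Local Strong Convexity

We use the restart and sparsification scheme of [1, 22]. Let $\mathrm{Sparse}(w)$ keep the $s$ coordinates of $w$ of largest magnitude.

**Theorem 6.1.** *Let Assumptions 1–4 hold. Suppose $f$ is $\mu$-strongly convex in $\ell_2$ on $\{\|w\|_1\le4D\}$, and put $\kappa=L/\mu$. Let $\varepsilon\le D^2/2$ and $\beta\in(0,1)$. With probability $1-\beta$, the clients can find an $s$-sparse $\hat w$ with $\|\hat w-w^*\|_1^2\le\varepsilon$ in*
$$
R=\tilde O\big(\delta(s^{2/3}\kappa^{1/3}+s^2)\log(D^2/\varepsilon)\big)
$$
*rounds, using $\tilde O(R+s^2\sigma^2/(M\mu^2\varepsilon))$ samples each. If $\sigma=0$, the term $s^2$ in $R$ can be replaced by $s$.*

*Proof.* Let $D_n^2=2^{-n}D^2$ and $c_0=0$. Suppose $c_n$ is $s$-sparse and $\|c_n-w^*\|_1\le D_n$. Apply Theorem 4.1 to $f(c_n+\cdot)$ with sparsity $\min\{2s,d\}$ and radius $D_n$, to find $w$ with $\mathcal G(w)\le\mu D_n^2/(32s)$. This takes $R_n=\tilde O(\delta(s^{2/3}\kappa^{1/3}+s^2))$ rounds, with $s$ in place of $s^2$ if $\sigma=0$. It takes $\tilde O(R_n+s^2\sigma^2/(M\mu^2D_n^2))$ samples per client.

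Since $\|w-c_n\|_1\le2D_n$, we have $\|w\|_1\le4D$. Put $c_{n+1}=\mathrm{Sparse}(w)$. This is a nearest $s$-sparse vector to $w$ in $\ell_2$, so
$$
\|c_{n+1}-w^*\|_1^2\le2s\|c_{n+1}-w^*\|_2^2\le8s\|w-w^*\|_2^2\le16s\,\mathcal G(w)/\mu\le D_{n+1}^2.
$$
Repeat $N=\lceil\log_2(D^2/\varepsilon)\rceil$ times, with $\Lambda\ge\log(N/\beta)$, and sum the costs. ∎

The corresponding centralized round counts are $\tilde O(s\kappa\log(1/\varepsilon))$ in [1] and $\tilde O(\sqrt{s\kappa}\log(1/\varepsilon))$ with acceleration [8]. Ours is smaller than both when $\kappa\gg s^3$, or when $\kappa\gg s$ and $\sigma=0$.

## 7 Related Work

The closest rates are those of Martínez-Rubio, Bullins, Guzmán and Molina [10] and of Loginov et al. [11]; Ouyang [12] treats quadratics. They obtain a $T^{-3}$ rate on the $\ell_1$ ball from $T$ exact queries, for functions that are smooth in the *Euclidean* norm. Under Assumption 2 the Euclidean constant can be $dL$, as $\frac L2(\mathbf 1^\top w)^2$ shows. Their bounds are therefore not dimension-free here.

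Our outer loop shares an idea with these papers. It couples descent with cuts of bounded total depth, as in [10], and rejects steps whose cut is deep, as in [11]. The coupling goes back to [26]. Their control of the cuts comes from stable centers of convex bodies, such as Steiner points. Ours comes from sparsity, through Lemma 5.1, and it tolerates noise.

Several other ingredients have precedents. Deleting inconsistent candidates is the halving method [16], and exponential weights over sparse models are standard [27]. Sampling from $q_w$ is Maurey's method [17]. Entropies at several scales appear in online regression [18] and in the $k$-server problem [19]. Quadratic corrections to a loss come from second-order regret bounds [20]. Noisy cutting planes in fixed dimension are studied in [21].

Theorem 4.2 splits a chain function between distant clients, following [13, 14]. It hides the later links behind a norm term, in the spirit of the wall function of [15]. Theorem 4.3 uses the resisting oracle and local smoothing of [9], with a block construction that keeps a minimizer sparse.

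## 8 Conclusion and Future Work

A sparse minimizer lowers the round complexity of smooth convex federated optimization to order $\varepsilon^{-1/3}$, at optimal sample complexity. This exponent cannot be improved in high dimension.

Three questions are not settled here. We do not know whether the same guarantee is possible with local time polynomial in $s$. Theorem 4.3 counts all oracle calls, so it does not determine the dependence on $s$ when $MK$ is large. We also prove no lower bound for the extra noise factor in the range $R<s^2\delta$.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let each coordinate of $\zeta\in\mathbb R^d$ be sub-Gaussian with parameter $v$, and let $p\in(0,1)$. On an extended probability space there is a mean-zero $\tilde\zeta$ with $\|\tilde\zeta\|_\infty\le v\sqrt{2\log(2d/p)}$ and $\mathbb P(\tilde\zeta\ne\zeta)\le p$.*

*Proof.* The event that $\|\zeta\|_\infty$ exceeds this bound has probability at most $p$. Enlarge it to an event $A$ of probability exactly $p$. Set $\tilde\zeta=\mathbb E[\zeta\mid A]$ on $A$, and $\tilde\zeta=\zeta$ elsewhere. The mean is unchanged. By Jensen's inequality, $\exp(t\,\mathbb E[\zeta_j\mid A])\le e^{t^2v^2/2}/p$ for all $t$. Hence $|\mathbb E[\zeta_j\mid A]|\le v\sqrt{2\log(1/p)}$. ∎

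**Lemma A.2.**

*(a) If $\Lambda\ge4$, then $B(\nu^\circ,\nu_1)\le2\Lambda^2$.*

*(b) Let $\nu^+$ minimize $\mathbb E_{\nu'}\psi+B(\nu',\nu)$ over distributions $\nu'$ on a nonempty set $\mathcal U\subseteq\operatorname{supp}\nu$. Then $\operatorname{supp}\nu^+=\mathcal U$, and every distribution $\pi$ on $\mathcal U$ satisfies*
$$
B(\pi,\nu^+)-B(\pi,\nu)=\mathbb E_\pi\psi-\mathbb E_{\nu^+}\psi-B(\nu^+,\nu).
$$

*Proof.* (a) We have $|\mathcal W|\le(3dsT^2)^s$, so the first term of (4) is at most $2\Lambda$. Every atom of $P_\nu^n$ has mass at least $(4d)^{-n}$, so each other term is at most $\log(4d)\le\Lambda$. There are $\log_2S\le\frac32\Lambda$ such terms.

(b) The first term of (4) has slope $-\infty$ when mass enters an empty coordinate. The other terms are smooth on the whole simplex. So the minimizer has full support on $\mathcal U$. Its first-order condition and the three-point identity for Bregman divergences give the formula. ∎

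**Lemma A.3.** *Let $G$ be convex and $L$-smooth in some norm, and let $\psi$ be convex, possibly with infinite values. If $F(x)=\min_y\{G(x-y)+\psi(y)\}$ is finite and attained for every $x$, then $F$ is convex and $L$-smooth in that norm.*

*Proof.* Partial minimization preserves convexity. If $y$ is optimal for $x$, then $F(x+z)\le F(x)+\langle\nabla G(x-y),z\rangle+\frac L2\|z\|^2$ for all $z$. A convex function with such a bound at every point is differentiable, and it is $L$-smooth by [24, Theorem 2.1.5]. ∎

## Appendix B. Proof of the Convergence Rate

### B.1 Proof of Lemma 5.1

Since $X\le0$ at some candidate, $X\le2$ on $\mathcal W$. Put $r_n=\sqrt{32\Lambda/n}$, so that $r_2\ge2$. Then
$$
X_+\le r_S\mathbb 1\{X>0\}+\sum_{n\in\mathcal N,\,n\ge4}r_{n/2}\mathbb 1\{X>r_n\}.\tag{7}
$$
The KL divergence dominates the squared Hellinger distance. So for any event $A$,
$$
\mathrm{KL}(P'\|P)\ge\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2.\tag{8}
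$$
In particular, $\nu(X>0)\le\mathrm{KL}(\nu'\|\nu)$.

Let $A_n$ be the event $\frac1n\sum_{i\le n}\langle v,V_i\rangle-c>r_n/2$. The summands lie in $[-2,2]$. By Hoeffding's inequality, $q_w^{\otimes n}(A_n)\le e^{-\Lambda}$ if $X(w)\le0$, and $q_w^{\otimes n}(A_n)\ge1-e^{-\Lambda}\ge\frac12$ if $X(w)>r_n$. With (8),
$$
\nu(X>r_n)\le2P_\nu^n(A_n)\le4\,\mathrm{KL}(P^n_{\nu'}\|P^n_\nu)+4e^{-\Lambda}.
$$
Now take expectations in (7). Use $r_S=\sqrt{32\Lambda S}/S$ and $4r_{n/2}=32\sqrt{\Lambda/n}\le32\sqrt{\Lambda S}/n$. This gives
$$
\mathbb E_\nu X_+\le32\sqrt{\Lambda S}\,B(\nu',\nu)+32\sqrt\Lambda\,e^{-\Lambda}\sum_{k\ge2}2^{-k/2}.
$$
The last term is at most $55\sqrt\Lambda e^{-\Lambda}\le40\sqrt{\Lambda S}e^{-\Lambda}$. ∎

### B.2 Proof of Lemma 5.2

Let $u=\|P^2_\nu-P^2_{\nu'}\|_1$. By Pinsker's inequality,
$$
\mathbb E_\nu\phi_1-\mathbb E_{\nu'}\phi_1-\frac{\mathrm{KL}(P^2_{\nu'}\|P^2_\nu)}{2\eta}\le cu-\frac{u^2}{4\eta}\le\eta c^2.
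$$
By the variational formula for KL, and since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
-\mathbb E_{\nu'}\phi_2-\frac{\mathrm{KL}(\nu'\|\nu)}{S\eta}\le\frac1{S\eta}\log\mathbb E_\nu e^{-S\eta\phi_2}\le-\mathbb E_\nu\phi_2+S\eta\,\mathbb E_\nu\phi_2^2.
$$
Add the two inequalities. The remaining terms of $B$ are nonnegative. ∎

### B.3 Proof of Lemma 5.3

Write $\mathcal G^\circ=\mathcal G(w^\circ)$ and $B_t=B(\nu^\circ,\nu_t)$. If $\|y_t\|_1\le2$, then $\|x_t\|_1\le2-\theta/(1+\theta)\le2-\theta\gamma$. So all $x_t$ and $y_t$ have norm at most 2, whatever the oracle returns.

Fix $t$. Let $\zeta_i=g_i-\nabla f(x_t)$, and put
$$
\lambda(w)=\langle\nabla f(x_t),w-x_t\rangle,\qquad\omega_i(w)=\langle\zeta_i,w-x_t\rangle.
$$
Then $a_i=\lambda+\omega_i$, and $|\omega_i(w)|\le4\varsigma\le b$ whenever $\|w\|_1\le2$. Convexity gives
$$
\lambda(w^\circ)\le\mathcal G^\circ-\mathcal G(x_t).\tag{9}
$$

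**Cuts.** By (9) and (6), $a_0(w^\circ)\le\mathcal G^\circ+4\varsigma\le b$, so $w^\circ$ survives. The test forces $g_0\ne0$. Apply Lemma A.2(b) with $\psi=0$, and then Lemma 5.1 with $X=(a_0-b)/\|g_0\|_\infty$:
$$
B_t-B_{t+1}=B(\nu_{t+1},\nu_t)\ge\frac\gamma{40\sqrt{\Lambda S}}-e^{-\Lambda}\ge\frac{21\Lambda^2-1}T\ge\frac{\eta\Delta}{10}.
$$
Since $y_{t+1}=y_t$, this proves the claim for cuts.

**Descent steps.** These steps preserve the support of $\nu_t$, by Lemma A.2(b). Let $\mathbb E_t$ denote expectation given the past and $g_0$. Put $r(w)=\mathbb E_t\,\mathrm{cl}(a_1(w))$. Since $g_1$ and $g_2$ are conditionally independent with the same law,
$$
\mathbb E_t\phi=r+r^2/(6b).\tag{10}
$$
For fixed $w$, consider the map $u\mapsto\mathbb E_t\,\mathrm{cl}(u+\omega_1(w))$. It is nondecreasing and takes values in $[-3b,3b]$. It equals $u$ on $[-2b,2b]$, and it is at least $u$ for $u\le-2b$. Therefore
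$$
|r|\ge\min\{|\lambda|,2b\},\qquad\lambda\le r+(\lambda-2b)_+\le r+(a_0-b)_+.\tag{11}
$$

*Step 1: the function value.* We have $x_t-y_t=\theta(z_t-x_t)$. Convexity, (11) and the failure of the cut test give
$$
f(x_t)-f(y_t)\le\theta\,\mathbb E_{\nu_t}\lambda\le\theta\big(\mathbb E_{\nu_t}r+\gamma\|g_0\|_\infty\big).
$$
Put $\rho=\gamma\varsigma+L\theta\gamma^2/2$. Smoothness gives $f(y_{t+1})\le f(x_t)-\theta\gamma\|g_0\|_\infty+\theta\rho$. Hence
$$
\frac{\mathcal G(y_{t+1})-\mathcal G(y_t)}\theta\le\mathbb E_{\nu_t}r+\rho,\qquad\mathcal G(y_{t+1})\le\mathcal G(x_t)+\rho.\tag{12}
$$

*Step 2: the divergence.* Let $\phi_1=\omega_1(1+\omega_2/(6b))$. The $\omega_i$ are affine and $q_w$ has mean $w$. So $\phi_1$ has the form required by Lemma 5.2, with
$$
k(V,V')=\omega_1(V)\big(1+\omega_2(V')/(6b)\big),\qquad|k|\le7b/6.
$$
Let $h_i=\mathrm{cl}(a_i)-\omega_i$. Since $\mathrm{cl}(\omega_i)=\omega_i$, we have $|h_i|\le\min\{|\lambda|,4b\}$. The remainder is
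$$
\phi_2=\phi-\phi_1=h_1\Big(1+\frac{\mathrm{cl}(a_2)}{6b}\Big)+\frac{\omega_1h_2}{6b},
$$
so $|\phi_2|\le\frac53\min\{|\lambda|,4b\}\le\frac{10}3|r|$ by (11). The condition $S\eta b\le1/70$ now gives $S\eta|\phi_2|\le1$ and $S\eta\phi_2^2\le r^2/(6b)$. Lemmas A.2(b) and 5.2 yield
$$
\frac{B_{t+1}-B_t}\eta\le\phi(w^\circ)-\mathbb E_{\nu_t}\phi+2\eta b^2+\frac{\mathbb E_{\nu_t}r^2}{6b}.
$$
Let $Z_t$ be $\phi(w^\circ)-\mathbb E_{\nu_t}\phi$ minus its conditional mean. Since $|\phi|\le9b/2$, we have $|Z_t|\le18b$. By (10), the terms in $\mathbb E_{\nu_t}r^2$ cancel:
$$
\frac{B_{t+1}-B_t}\eta\le\mathbb E_t\phi(w^\circ)-\mathbb E_{\nu_t}r+2\eta b^2+Z_t.\tag{13}
$$

*Step 3: the loss of $w^\circ$.* Let $u=\min\{\mathcal G(x_t)-\mathcal G^\circ,2b\}$, so that $-2b\le-\mathcal G^\circ\le u\le2b$. By (9) and monotonicity, $r(w^\circ)\le-u$. The map $x\mapsto x+x^2/(6b)$ increases on $[-3b,3b]$. Thus
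$$
\mathbb E_t\phi(w^\circ)\le-u+\frac{|u|}3=-\frac23u+\frac23(-u)_+\le-\frac23\min\{\mathcal G(x_t),2b\}+\frac43\mathcal G^\circ.\tag{14}
$$

Add (13) to the first inequality of (12). Then use (14) and the second inequality of (12):
$$
\Phi_{t+1}-\Phi_t\le-\tfrac23\min\{\mathcal G(y_{t+1}),2b\}+2(\mathcal G^\circ+\eta b^2+\rho)+Z_t.
$$
By (6), the middle term is at most $\Delta/100$. ∎

### B.4 Proof of Lemma 5.4

The hypothesis $T\ge Cs\Lambda^3$ gives $\theta,\gamma\lesssim1/C$. Together with (3) and (5), it also gives
$$
S\eta b\lesssim\frac{s\Lambda^2}T+\frac{s\Lambda^2\varsigma}{T\Delta}\lesssim\frac1C,\qquad\frac{\Lambda^2b^2}{T\Delta^2}\lesssim\frac{\Lambda^2}T+\frac{\Lambda^2\varsigma^2}{T\Delta^2}\lesssim\frac1C,
$$
$$
\mathcal G^\circ+L\theta\gamma^2\lesssim\frac{s\Lambda^5L}{T^3}\le\frac\Delta C,\qquad\gamma\varsigma\lesssim\frac\Delta C.
$$
Also $\eta b^2/\Delta=200\Lambda^2b^2/(T\Delta^2)$. So (6) holds when $C$ is large.

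By the maximal Azuma inequality, some partial sum of the $Z_t$ exceeds $T\Delta/100$ with probability at most $\exp(-cT\Delta^2/b^2)$, for a universal $c>0$. This is at most $e^{-5\Lambda}$ when $C$ is large. Suppose that no partial sum does so.

Lemma A.2(a) gives $\Phi_1\le T\Delta/50$. Summing Lemma 5.3, we obtain for every $t\le T$
$$
\Phi_{t+1}+\frac23\sum_{\text{descent steps }i\le t}\min\{\mathcal G(y_{i+1}),2b\}+\frac\Delta{10}\,\#\{\text{cuts }i\le t\}\le\frac{T\Delta}{25}.
$$
All three terms are nonnegative. The first gives $\mathcal G(y_{t+1})\le4\Delta\le2b$, so each minimum equals $\mathcal G(y_{i+1})$. The third allows at most $2T/5$ cuts. The mean gap over the descent steps is therefore at most
$$
\frac32\cdot\frac{T\Delta/25}{3T/5}=\frac\Delta{10}.
$$
Convexity of $f$ finishes the proof. ∎

### B.5 Proof of Theorem 4.1

The algorithm uses at most $9\delta IT\le R$ rounds. Since $I\le5\Lambda$, we have $T\ge R/(90\delta\Lambda)\ge Cs\Lambda^3$ when $C_1\ge90C$.

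Apply Lemma A.1 with $p=e^{-5\Lambda}$ to each averaged gradient, conditionally on its query point. This defines an oracle with bounded noise. Its run agrees with the real run except with probability $Re^{-5\Lambda}$.

Initially $\mathcal G(0)\le L/2$. By Lemma 5.4 and induction, the gap after $i$ stages is at most $\max\{2^{-i}L,\Delta_*\}$, except with probability $ie^{-5\Lambda}$. Also $2^{-I}L\le L/R^3\le\Delta_*$. Hence $\mathcal G(\hat w)\le\Delta_*$, except with probability $(R+I)e^{-5\Lambda}\le e^{-3\Lambda}$.

Substituting the value of $\varsigma$ and the bound on $T$ into (5) gives
$$
\Delta_*\lesssim\frac{s\delta^3\Lambda^8L}{R^3}+\frac{\Lambda^2\sigma}{\sqrt{MKR}}+\frac{s\Lambda^4\sigma\sqrt\delta}{R\sqrt{MK}}.
$$
On every run $\|\hat w\|_1\le2$, so $\mathcal G(\hat w)\le9L/2$. The failure event therefore adds at most $L/R^3$ to the expectation. Undoing the normalization $D=1$ proves the theorem. ∎

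## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.2

We construct a random instance. By averaging, it suffices to treat deterministic algorithms.

Call the first $\lceil M/3\rceil$ clients side 0 and the last $\lceil M/3\rceil$ clients side 1. The sides are at distance $\ell=M-2\lceil M/3\rceil+1\ge\delta/3$. Divide the rounds into $k_0=\lceil R/\ell\rceil$ epochs of at most $\ell$ rounds. An oracle answer on one side cannot affect a query on the other side in the same epoch. Set
$$
n=10(k_0+1)\le50R/\delta,\qquad\Gamma^2=8\log(10n(Q+2)),\qquad r=\frac1{6\Gamma n^{3/2}}.
$$

**A link function.** For a scalar $u$ and a vector $v$, define
$$
h(u,v)=\max_{a\ge0,\;z}\big\{2au+2\langle z,v\rangle-a^2-\|z\|_2^2-a\|z\|_2\big\}.
$$
The subtracted function is $\frac12(a+\|z\|_2)^2+\frac12(a^2+\|z\|_2^2)$, which is 1-strongly convex on $\{a\ge0\}$. So $h$ is convex and 4-smooth in $\ell_2$. It is positively homogeneous of degree two, and $h\ge\max\{u_+^2,\|v\|_2^2\}$.

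If $2u\le\|v\|_2$, the expression in braces is at most
$$
\|v\|_2^2-\big(\|v\|_2-\|z\|_2-a/2\big)^2-3a^2/4.
$$
At such points $h$ equals its lower bound $\|v\|_2^2$, and so it also has the same gradient.

**The instance.** Assign each coordinate independently and uniformly to one of the groups $C_1,\dots,C_n$. Independently, draw a uniform index $J\in\{1,\dots,d\}$. Put $C_0=C_{n+1}=\emptyset$, $E_t=C_{t-1}\cup C_t$, and $p_t(x)=\sum_{j\in C_t}x_j$. Let $u_t=(p_t-p_{t-1})/\Gamma$ for $1\le t\le n$, and let $u_{n+1}=0$. For $\alpha\in\{0,1\}$, define $N_\alpha\ge0$ by
$$
N_\alpha(x)^2=\sum_{1\le t\le n+1,\ t\equiv\alpha\ (\mathrm{mod}\ 2)}h(u_t(x),x_{E_t}).
$$
The sets $E_t$ in this sum partition the coordinates, so $N_\alpha(x)\ge\|x\|_2$. The linear map $x\mapsto(u_t(x),x_{E_t})_{t\equiv\alpha}$ has columns of Euclidean norm at most $\sqrt2$. So $N_\alpha^2$ is 8-smooth in $\ell_1$. By homogeneity, $N_\alpha$ is the gauge of the convex set $\{N_\alpha^2\le1\}$, and hence it is sublinear.

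Let $Y_\alpha$ be the convex hull of $e_J$ and $\{N_\alpha\le r\}$. Sublinearity gives $\min_{N_\alpha(y)\le c}N_\alpha(x-y)=(N_\alpha(x)-c)_+$. Thus
$$
F_\alpha(x):=\min_{y\in Y_\alpha}N_\alpha(x-y)^2=\min_{0\le a\le1}\big(N_\alpha(x-ae_J)-(1-a)r\big)_+^2.\tag{15}
$$
By Lemma A.3, $F_\alpha$ is convex and 8-smooth in $\ell_1$.

Every client holds $(\mathbf 1^\top x-1)^2$, and the clients on side $\alpha$ add $F_\alpha$ to it. Each local function is convex, nonnegative and 10-smooth, and it vanishes at $e_J$. So $e_J$ minimizes $f$.

**An idealized run.** For $i\equiv\alpha\pmod2$, let $U_i$ be the complement of $C_1\cup\dots\cup C_i$, and put
$$
N_{\alpha,i}(x)^2=\sum_{1\le t\le i,\ t\equiv\alpha}h(u_t(x),x_{E_t})+\|x_{U_i}\|_2^2.
$$
In epoch $k$, the *level* of side $\alpha$ is the $i\in\{k-1,k\}$ with $i\equiv\alpha$. In the idealized run, its queries are answered with $(N_{\alpha,i}-r)_+^2$ in place of $F_\alpha$. We treat the output as one extra query on each side, in epoch $k_0+1$.

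A query at level $i$ depends only on answers from earlier epochs and on answers to its own side. All of these have level at most $i$. So the query is a function of $C_1,\dots,C_i$. Call such a query $x$ *good* if
$$
2u_t(x)\le\|x_{E_t}\|_2\ \text{ for all }t\ge i+2,\qquad\text{and}\qquad|x_J|\le r\|x\|_2.
$$
Fix $t$ with $i+2\le t\le n$, and condition on $C_1,\dots,C_i$ and $E_t$. Then $\Gamma u_t(x)$ is a sum of the $x_j$, $j\in E_t$, with independent uniform signs. By Hoeffding's inequality, the condition for this $t$ fails with probability at most $e^{-\Gamma^2/8}$. The condition on $x_J$ fails with probability at most $1/(r^2d)$.

For large $C_2$ we have $d\ge10(Q+2)/r^2$. Also $\mathbb P(J\notin U_{k_0+1})=1/10$. So with probability at least $7/10$, all queries of the two sides are good and $J\in U_{k_0+1}$. We work on this event.

**The real run is the idealized run.** At a good query $x$, the functions $N_\alpha^2$ and $N_{\alpha,i}^2$ have the same value and gradient. If $x\ne0$, it follows that $\partial_JN_\alpha(x)=x_J/N_\alpha(x)\le r$. By convexity, $N_\alpha(x-ae_J)\ge N_\alpha(x)-ar$. This inequality also holds for $x=0$.

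Hence $a=0$ is optimal in (15). So $F_\alpha$ touches its differentiable upper bound $(N_\alpha-r)_+^2$ at $x$, and their gradients agree there. The idealized answer is therefore the true answer. By induction, the two runs coincide.

**The gap.** Let $x$ be the output. If $\mathbf 1^\top x\le1/2$, then $f(x)\ge1/4$. Otherwise
$$
\frac12<\sum_{t=1}^np_t(x)=\Gamma\sum_{t=1}^n(n-t+1)u_t(x)\le\Gamma n^{3/2}\sqrt{N_0(x)^2+N_1(x)^2}.
$$
Then $N_\alpha(x)\ge2r$ for some $\alpha$, and $f(x)\ge F_\alpha(x)/3\ge r^2/3$. In both cases $f(x)\gtrsim\delta^3/(R^3\log(2Q))$. Replacing each $f_m$ by $\frac{LD^2}{10}f_m(\cdot/D)$ proves the theorem. ∎

### C.2 Proof of Theorem 4.3

Let $k$ be the largest power of 4 with $k\le s$, and let $n=k\lceil2(Q+1)/k\rceil\le4Q$. Our function depends only on the first $n$ coordinates, so we work in $\mathbb R^n$.

Let $H$ be the $k\times k$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I_4$. Let $A$ be block diagonal with $n/k$ copies of $H$. Then $A$ is symmetric, its entries lie in $\{0,\pm1\}$, and
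$$
A^2=kI_n,\qquad A\mathbf 1=\sqrt k\,\mathbf 1.
$$
Write $y(x)=(\mathbf 1^\top x,Ax)$, with coordinates indexed by $0,\dots,n$. Set
$$
a=\frac{\sqrt k}{2n},\qquad\beta=\frac a{2(Q+1)},\qquad p=2\log(n+1).
$$

**The resisting oracle.** Treat the output as query $Q+1$. At query $x_t$, choose an unused index $i_t\in\{1,\dots,n\}$ that maximizes $y_i(x_t)$. Define
$$
\varphi_t(y)=\max\Big\{0,\ 1-y_0,\ \max_{j\le t}(y_{i_j}-j\beta)\Big\},\qquad\tilde\varphi_t(y)=\min_z\Big\{\varphi_t(y+z)+\frac4\beta\|z\|_p^2\Big\},
$$
and answer according to $\tilde\varphi_t(y(\cdot))$. Let $f=\tilde\varphi_{Q+1}(y(\cdot))$.

The function $\varphi_t$ is 1-Lipschitz in $\ell_\infty$. So every minimizing $z$ has $\|z\|_p\le\beta/4$, and
$$
\max\{0,\varphi_t-\beta/16\}\le\tilde\varphi_t\le\varphi_t.
$$
At $y(x_t)$, each later affine piece lies at least $\beta$ below piece $t$. So $\varphi_{Q+1}=\varphi_t$ within $\ell_\infty$ distance $\beta/2$ of that point, and $\tilde\varphi_{Q+1}=\tilde\varphi_t$ within distance $\beta/4$. All answers are therefore consistent with $f$.

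The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$, and $\|y(x)\|_p^2\le e\|x\|_1^2$. By Lemma A.3, $f$ is convex and $(8ep/\beta)$-smooth in $\ell_1$.

**A sparse minimizer.** At least half of the $n$ indices are never used. So some block contains a set $U$ of at least $k/2$ unused indices. Put $x^*=A\mathbf 1_U/(\sqrt k\,|U|)$. This vector is supported on that block, so it is $s$-sparse. It satisfies $\mathbf 1^\top x^*=1$, and $Ax^*$ vanishes outside $U$. Hence $f(x^*)=0=\min f$. Moreover,
$$
\|x^*\|_1\le\sqrt k\,\|x^*\|_2=\sqrt{k/|U|}\le\sqrt2.
$$

**The gap.** Let $y=y(x_{Q+1})$. If $y_0\le1/2$, then $\varphi_{Q+1}(y)\ge1/2\ge a/2$. Otherwise $\sum_{i\ge1}y_i=\sqrt k\,y_0>na$, so $\max_{i\ge1}y_i>a$. By the choice of $i_{Q+1}$, this maximum is attained at one of $i_1,\dots,i_{Q+1}$. Thus $\varphi_{Q+1}(y)\ge a-(Q+1)\beta=a/2$.

In both cases $f(x_{Q+1})\ge a/4$. After rescaling to smoothness $L$ and radius $D$, the gap is at least
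$$
\frac{LD^2}2\cdot\frac\beta{8ep}\cdot\frac a4\ \gtrsim\ \frac{sLD^2}{Q^3\log(2Q)}.\qquad∎
$$
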